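# Quickest Flows on Single Lanes: Polylogarithmic hardness, and a polylogarithmic approximation with waiting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well multicommodity quickest flows can be approximated in the vehicle model of Köhler, Möhring, and Spenke, without time windows. Edges are undirected single lanes on which flow units take up room and can neither pass each other nor turn around. Nodes store nothing. Let $n$ be the total number of nodes, edges, and flow units.

We prove that there is no constant-factor approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For some $\gamma>0$, there is no $(\log n)^\gamma$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. Both statements hold with and without waiting on edges, in graphs of maximum degree three with two distinct transit times. If waiting is allowed, we give a randomized $(\log n)^{O(1)}$-approximation for all graphs and all transit times. Its expected running time is polynomial in $n$ and the input length. The previous guarantee in this model was the number of commodities.

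## 1 Introduction

A fleet of vehicles on single lanes is harder to coordinate than a set of packets. Two vehicles that approach each other on a lane cannot both continue, and a vehicle that stops blocks those behind it.

Köhler, Möhring, and Spenke [12] capture these restrictions in a model of flows over time. They prove that the multicommodity quickest flow problem is NP-hard. Without time windows, they obtain a $k$-approximation by serving the $k$ commodities one after another. This leaves a wide gap. In particular, it leaves open whether vehicles can be routed within a constant factor of the optimum, as packets and fractional flows can.

We show that they cannot, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For the variant with waiting and edge-specific transit times, we determine the best possible guarantee up to the exponent: under the stronger assumption in the abstract, it lies between two powers of $\log n$.

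### Related work

*Flows over time:* Fleischer and Skutella [11] approximate fractional quickest multicommodity flows within a constant factor. Arulselvan, Groß, and Skutella [3] require one orientation of the network for the entire time horizon. They show that this can increase the horizon by a factor linear in the number of nodes, and that the multicommodity problem becomes inapproximable. In our problem a lane may change direction whenever it is empty. Controlling such changes is the main difficulty in our hardness proof.

*Packet routing:* Leighton, Maggs, and Rao [13] schedule packets along paths of congestion $C$ and dilation $D$ in time $O(C+D)$. Srinivasan and Teo [20] also choose the paths and obtain a constant-factor approximation. Busch, Magdon-Ismail, and Mavronicolas [6] dispense with buffers at a polylogarithmic loss. Their edges have unit length, and several packets may cross a node together. For prescribed paths without waiting, Busch et al. [7] derive inapproximability from graph coloring. That argument does not cover detours or waiting.

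*Vehicles:* The closest algorithmic work we know is by Schüpbach and Zenklusen [18]. They consider $N$ vehicles in a related model with unit edge lengths and waiting in nodes. They obtain an $O(\sqrt N)$-approximation and a schedule of length $O(\operatorname{polylog}N)\cdot\mathrm{OPT}+N$. Bentert et al. [5] study the parameterized complexity of a similar problem. Disser, Klimm, and Lübbecke [10] treat opposing traffic on a path with room to wait between the segments.

*Techniques:* Our reduction borrows the use of random high-girth instances from Andrews and Zhang [1], and the long code from Bellare, Goldreich, and Sudan [4]. The algorithm uses a well-linked decomposition in the manner of Chekuri, Khanna, and Shepherd [8], random initial delays as in [13], and a delay-sequence argument of the kind familiar from packet routing. Regions of a network serve as buffers already in [6].

### The model

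An instance consists of an undirected loopless graph $G=(V,E)$, positive integral transit times $\tau(e)$, and $k$ commodities. Commodity $i$ has a source $s_i$, a sink $t_i\ne s_i$ in the same component, and a positive integral demand $d_i$. There are no time windows. We put
$$N=\sum_i d_i,\qquad n=|V|+|E|+N.$$

An edge $e$ is a row of $\tau(e)$ *cells*. A flow unit starts at its source at a nonnegative integral time, follows a walk to its sink, and vanishes. During each time step in between, it occupies one cell. At each integral time it advances to the next cell or, if waiting is allowed, it may stay where it is. To advance from one edge to the next it crosses their common node, which takes no time. A unit may turn around in a node, but not inside an edge.

A flow is feasible if

- at each integral time, at most one unit starts at, crosses, or ends at any given node;
- during each step, every cell holds at most one unit;
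- during each step, all units on an edge have the same direction.

The least time horizon of a feasible flow that satisfies all demands is $T_{opt}$.

The waiting rules in [12] are given in words. The cells make explicit that waiting units take up room. The hardness proof with waiting uses this, whereas the approximation guarantee would also hold with more generous storage on edges.

A *static routing* assigns a source-sink path to each unit. Its *congestion* is the largest number of paths containing one node. Its *dilation* is the largest transit time of a path.

### Outline

Section 2 proves the lower bounds. Section 3 gives the algorithm and compares $T_{opt}$ with congestion plus dilation. The two sections use separate parameters.

## 2 Non-approximability

**Theorem 1.** *The following statements hold with and without waiting, even in graphs of maximum degree three with two distinct transit times, both at most $n$.*

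*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial algorithm approximates $T_{opt}$ within any constant factor.*

*(b) There is a $\gamma>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, no such algorithm approximates $T_{opt}$ within $(\log n)^\gamma$.*

We record the direction of each long edge as a function of time. We first show that a long random sequence of such edges is slow to traverse, unless their directions are correlated with the wishes of the traveling unit. The reduction then turns these correlations into a solution of Label Cover.

### 2.1 Signals and passages

Fix positive integers $L$ and $T$. A *signal* is a map $x:\{0,\dots,T\}\to\{+1,-1\}$. A *passage* of a sequence $(x_1,\dots,x_m)$ of signals consists of integers $0\le\theta_0\le\dots\le\theta_m\le T$ such that, for every $i$,
$$\theta_i-\theta_{i-1}\ge L\qquad\text{and}\qquad x_i=+1\ \text{ on }[\theta_{i-1},\theta_i].$$
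Its *span* is $[\theta_0,\theta_m]$. The *mirror image* of the sequence is $(-x_m,\dots,-x_1)$.

**Lemma 2.** *A passage of a sequence and a passage of its mirror image have disjoint spans.*

*Proof.* Write the second passage as $\eta_m\le\dots\le\eta_0$, so that $x_i=-1$ on $[\eta_i,\eta_{i-1}]$. This interval is disjoint from $[\theta_{i-1},\theta_i]$. Hence $\theta_{i-1}-\eta_{i-1}$ and $\theta_i-\eta_i$ are nonzero and have the same sign. As this holds for all $i$, either $\theta_m<\eta_m$ or $\eta_0<\theta_0$. $\square$

If a random signal $x$ has distribution $\mu$, let $\bar\mu$ be the distribution of $-x$. We write $d_{TV}$ for total variation distance.

**Lemma 3.** *Let $q=300^j$ and $T<(5/4)^jq^2L$. If $d_{TV}(\mu,\bar\mu)\le 1/(100q)$, then a sequence of $q^2$ independent samples from $\mu$ has a passage with probability at most $e^{-q/50}$.*

*Proof.* For $0\le i\le j$, an *$i$-segment* is a sequence of $300^i$ independent samples. Put $M_i=375^iL$. Consider the statement

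$(*_i)$ For every real $g$, an $i$-segment has a passage with span in $[g,g+M_i)$ with probability at most $0.01$.

Statement $(*_0)$ holds because every passage takes time at least $L$. Assume $(*_i)$ and write $M=M_i$.

The distributions of an $i$-segment and of its mirror image are at distance at most $300^i/(100q)\le0.01$. By Lemma 2, at most one of the two has a passage whose span contains $g+M$. So the segment has such a passage with probability at most $0.505$.

A span in $[g,g+2M)$ contains $g+M$, or lies in $[g,g+M)$, or lies in $[g+M,g+2M)$. Thus a passage with span in $[g,g+2M)$ exists with probability at most $0.525$.

Now reveal $b$ independent $i$-segments in order, and keep a clock that starts at $g$. When the clock shows $g'$, define $Y$ for the next segment as follows:

- $Y=0$ if it has a passage with span in $[g',g'+M)$;
- $Y=2$ if it has no passage with span in $[g',g'+2M)$;
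- $Y=1$ otherwise.

Then advance the clock by $YM$. By induction, a passage of the concatenated segments that starts at time $g$ or later finishes each segment no earlier than the updated clock.

Given the past, $Y$ lies in $[0,2]$ and has expectation at least $0.99+0.475=1.465$. By the Azuma-Hoeffding inequality, the $b$ values sum to less than $1.25b$ with probability at most $\exp(-0.215^2b/2)\le e^{-b/50}$. Therefore
$$\Pr\big[\text{the concatenation has a passage with span in }[g,g+\tfrac54bM_i)\big]\le e^{-b/50}.\tag{1}$$
For $b=300$, this gives $(*_{i+1})$. For $i=j$, $b=q$, and $g=0$, the interval in (1) contains $[0,T]$, which proves the lemma. $\square$

**Lemma 4.** *Let $\Sigma$ be a finite set and let $(f,x)$ be a random pair. Suppose that $f$ is uniform in $\{+1,-1\}^\Sigma$ and that the signal $x$ takes at most $e^\beta$ values. Let $\mu_a$ be the distribution of $f(a)x$. Then at most $2\beta/\delta^2$ elements $a\in\Sigma$ satisfy $d_{TV}(\mu_a,\bar\mu_a)>\delta$.*

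*Proof.* Let $\nu_\pm$ be the distribution of $x$ given $f(a)=\pm1$. Since $\mu_a=(\nu_++\bar\nu_-)/2$, we have $d_{TV}(\mu_a,\bar\mu_a)\le d_{TV}(\nu_+,\nu_-)$. Pinsker's inequality bounds the mutual information by
$$I(f(a);x)\ge\tfrac12\,d_{TV}(\nu_+,\nu_-)^2 .$$
The bits $f(a)$ are independent, so $\sum_aI(f(a);x)\le I(f;x)\le\beta$. $\square$

### 2.2 Reduction from Label Cover

A Label Cover instance consists of a bipartite multigraph with edge set $F$ and no isolated vertices, an alphabet $\Sigma$, and a nonempty set of allowed label pairs for each edge. A labeling of the vertices satisfies an edge if it gives its ends an allowed pair.

We use the following consequence of the PCP theorem [2] and parallel repetition [17]. For $0<\varepsilon<1/2$, a 3-SAT formula of size $n_0$ can be transformed in time $n_0^{O(\log(1/\varepsilon))}$ into an instance with $|\Sigma|\le(1/\varepsilon)^{O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than $\varepsilon|F|$ edges.

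*Parameters:* Let the desired gap $R$ be a sufficiently large integer. Let $j$ be minimal with $(5/4)^j>21R^2$, and put
$$q=300^j,\qquad H=7Rq^2,\qquad \beta=HR^2,\qquad K=2\beta(100q)^2.$$
Take the Label Cover instance for $\varepsilon=1/(100K^2)$, and put
$$S=2H|\Sigma|^2,\qquad \Delta=200\beta,\qquad \Gamma=300\Delta S^2,\qquad Q=5H\Gamma^2,$$
$$w=180SHRQ,\qquad d=30HR(w+1),\qquad L=Qd,\qquad T=3HRL.$$
All these numbers are bounded by a fixed polynomial in $R$. Moreover, $T=21R^2q^2L$ satisfies the condition of Lemma 3. Finally, let $z=\Gamma^w$.

*Lanes:* For each Label Cover vertex $v$ and each $f\in\{+1,-1\}^\Sigma$, create $z\deg(v)$ edges of transit time $L$. In this section only these edges are called *lanes*. They are pairwise node-disjoint, and the two directions of each are named $+1$ and $-1$. Let $\mathcal L_v$ be the set of lanes of $v$, and let $f_e$ be the function for which lane $e$ was created. A label $a$ at $v$ *directs* each $e\in\mathcal L_v$ in direction $f_e(a)$. The total number of lanes is $\ell=2|F|z2^{|\Sigma|}$.

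*Commodities:* Create $k=\Delta\ell$ commodities independently. Each has demand $d$ and its own new source and sink, and chooses a uniformly random edge $uv\in F$.

For every allowed pair $(a,b)$ of that edge, the commodity receives a *route*. The first half of the route consists of $H$ lanes drawn from $\mathcal L_u$ and directed by $a$. The second half consists of $H$ lanes drawn from $\mathcal L_v$ and directed by $b$. All draws are uniform and independent. New edges of transit time 1, the *connectors*, join the source, these $2H$ lanes in their order and directions, and the sink.

*Deletions:* The *incidence graph* has one edge between a commodity and a lane for each draw. Delete every commodity that lies on a cycle of this graph with at most $w$ commodities, where two parallel edges count as a cycle. Also delete every commodity that has drawn a lane with at least $\Gamma$ draws in total. The connectors and terminals of deleted commodities are removed. Let $k'$ be the number of remaining commodities.

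*Degrees:* All degrees are now at most $\Gamma$. Replace each node by a *hub*, which is a path with one node per incident edge and with transit time 1 on its own edges. Place each source and sink anywhere in its hub. The resulting graph has maximum degree three. Connectors and hub edges are called *short*. There are at most $2Sk'$ connectors, and hence at most $6Sk'$ short edges.

**Lemma 5.** *With probability at least $0.96$, we have $k'\ge k/2$.*

*Proof.* Index the possible draws of a commodity by $S$ slots, one for each label pair and position. A given slot holds a given lane of $\mathcal L_v$ with probability at most $\deg(v)/(|F||\mathcal L_v|)=2/\ell$. Conditioned on the chosen edge and on all other draws, this probability is at most $1/z$.

A cycle through a fixed commodity and $r-1$ others is specified by those others and by two slots of each of the $r$ commodities. Reveal the draws around the cycle, leaving one slot of the fixed commodity to the end. This bounds the probability of such a cycle by
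$$k^{r-1}S^{2r}(2/\ell)^{r-1}/z\le(2\Delta S^2)^r/z.$$
The sum over $r\le w$ is less than $0.01$.

The other commodities draw lanes of the fixed commodity at most $2\Delta S^2$ times in expectation. The second deletion rule needs at least $\Gamma-S$ such draws, so it applies with probability less than $0.01$. Thus at most $k/50$ commodities are deleted in expectation, and Markov's inequality gives the claim. $\square$

### 2.3 Proof of the gap

**Lemma 6.** *If the formula is satisfiable, there is a feasible flow without waiting whose time horizon is at most $3HL$.*

*Proof.* Take a labeling that satisfies all edges, and send each commodity along the route of its label pair. Every lane is used in one direction only. The same holds for the connectors and hub edges. Without waiting, it therefore suffices to avoid collisions in nodes.

A path has at most $(4H+2)\Gamma\le5H\Gamma$ nodes, and each node is used by at most $\Gamma d$ units. Assign start times greedily. For each unit, at most $5H\Gamma^2d=L$ start times are excluded, so it can start by time $L$. Its path has transit time at most $2HL+5H\Gamma\le(2H+1)L$. $\square$

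For the other direction, suppose that $k'\ge k/2$. Consider any feasible flow with time horizon at most $T$, with waiting allowed.

The traversals of a lane split into maximal runs of equal direction. Different runs do not overlap in time, except possibly in an end point. Hence there are at most $T/L=3HR$ runs per lane.

Call a traversal *hasty* if it starts at a time $\theta$ and an opposite traversal of the same lane ends in $[\theta-w,\theta]$. Call a unit *good* if it makes no hasty traversal and spends at most $w$ steps in total on short edges. In particular, two successive lane traversals of a good unit never use the same lane in opposite directions.

**Lemma 7.** *At least $2k/5$ commodities have a good unit.*

*Proof.* There are $k'd$ units. Together they spend at most $6Sk'T$ steps on short edges. So at most $6Sk'T/w=k'd/10$ of them spend more than $w$ steps there.

The traversals in a run start at distinct times, so at most $w+1$ of them are hasty. In total, there are at most $3HR(w+1)\ell=\ell d/10\le k'd/10$ hasty traversals. Hence at least $\frac45k'd$ units are good, and they belong to at least $\frac45k'\ge\frac25k$ commodities. $\square$

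A good unit may still leave its own routes. The next lemma limits what it gains by doing so.

**Lemma 8.** *For every good unit, there is a route of its commodity with the following property. Each half contains $q^2$ successive lanes that the unit traverses in the direction of the route, with no other lane traversal in between.*

*Proof.* Contract the hubs. Let $W$ be the walk of the unit and $i$ its commodity. The connectors of $W$ belong to at most $w$ commodities, including $i$. These commodities and their lanes induce a forest in the incidence graph. The union $U$ of their routes contains $W$.

*Every cycle in $U$ contains at least $2H$ lanes.* Consider only the commodities that own a connector of the cycle. The cycle lies in the union of their routes. Because their incidence graph is a forest, one of them shares at most one lane $e$ with the others. In this union, all inner nodes of its routes have degree two, except possibly the ends of $e$. The cycle uses a connector of one of these routes. If that route avoids $e$, the cycle contains all of it. Otherwise, the cycle follows it away from $e$ to the source or sink, and then contains all of another route.

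*Excursions.* Let $U_i$ be the union of the routes of $i$. An *excursion* is a maximal nonempty subwalk of $W$ that uses no edge of $U_i$. After $i$ is removed from the incidence forest, each component contains at most one lane of $i$. Hence the first and last node of an excursion are ends of one lane $e$ of $i$.

Suppose an excursion has fewer than $H$ lane traversals. Then its edges together with $e$ form a tree. As the excursion avoids $e$, it is closed. Contract the connectors of this tree. If the excursion used a lane, it would turn around at a node farthest from its start, and so traverse one lane twice in succession in opposite directions. A good unit does not do this.

Thus every excursion either is closed and uses no lane, or has at least $H$ lane traversals. Since $W$ has at most $3HR$ lane traversals, there are at most $3R$ excursions of the second kind.

*Projection to one route.* Delete the excursions of the first kind. Replace each of the others by a *jump*, which stays in place or moves across one lane. The result leads from $s_i$ to $t_i$ in $U_i$. Consider its part that ends with the first visit to $t_i$ and begins with the last visit to $s_i$ before that. This part stays on one route and crosses each of its lanes forward, by a traversal or by a jump.

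The jumps cut this part into at most $3R+1$ pieces. Within a piece, all lane traversals have the same direction along the route, since a change of direction would repeat a lane. In each half, at least $H-3R$ lanes are traversed forward. So some piece traverses at least $(H-3R)/(3R+1)\ge q^2$ of them in succession. $\square$

**Lemma 9.** *If the formula is unsatisfiable, then with probability at least $0.95$ we have $T_{opt}>T$, even if waiting is allowed.*

*Proof.* Let $\mathcal X$ be the set of signals with at most $3HR$ sign changes. Since $T$ is polynomial in $R$, for large $R$ we have
$$|\mathcal X|\le2(T+1)^{3HR}\le e^\beta .$$
An *assignment* gives each lane $e$ a signal $x_e\in\mathcal X$. It *serves* a commodity if, for one of its routes, each half contains $q^2$ successive lanes whose signals, multiplied by their directions in the route, have a passage.

*A flow yields an assignment that serves many commodities.* Suppose that $k'\ge k/2$ and that a flow with horizon at most $T$ exists. Let $x_e(\theta)$ be the direction of the first traversal of $e$ that ends at time $\theta$ or later, and $+1$ if there is none. Then $x_e\in\mathcal X$.

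Suppose a good unit traverses lanes $e_1,\dots,e_m$ in succession, in directions $\sigma_1,\dots,\sigma_m$. Let $\theta_0$ be the start of the first traversal and $\theta_i$ the end of the $i$-th. The $i$-th traversal starts in $[\theta_{i-1},\theta_{i-1}+w]$. An opposite traversal of $e_i$ ending in $[\theta_{i-1},\theta_i]$ would make it hasty or would overlap it. Hence $\sigma_ix_{e_i}=+1$ on this interval, and $\theta_0,\dots,\theta_m$ is a passage. By Lemmas 7 and 8, the assignment serves at least $2k/5$ commodities.

*With high probability, no assignment does so.* Fix an assignment before the commodities are drawn. Let $\mu_{v,a}$ be the distribution of $f_e(a)x_e$ for uniform $e\in\mathcal L_v$. Call the label $a$ *biased* at $v$ if $d_{TV}(\mu_{v,a},\bar\mu_{v,a})>1/(100q)$. By Lemma 4, each vertex has at most $K$ biased labels.

Choose a random biased label at every vertex that has one. An edge that allows a pair of two biased labels is then satisfied with probability at least $1/K^2$. So such edges form at most a fraction $\varepsilon K^2=0.01$ of $F$.

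If a commodity chooses any other edge, each of its routes has a half whose label is not biased. By Lemma 3, the commodity is then served with probability at most $|\Sigma|^2He^{-q/50}$. This is at most $0.01$ for large $R$, because $q\ge R$.

Each of the $k$ commodities is therefore served independently with probability at most $0.02$. By Hoeffding's inequality, at least $k/10$ are served with probability at most $e^{-k/100}=e^{-2\beta\ell}$. There are at most $e^{\beta\ell}$ assignments. With probability at least $0.99$, each of them serves fewer than $k/10$ commodities. Together with Lemma 5, this proves the claim. $\square$

*Proof of Theorem 1.* By Lemmas 6 and 9, an $R$-approximation distinguishes satisfiable from unsatisfiable formulas with bounded error, whether or not waiting is allowed. The transit times are $1$ and $L\le z\le n$. The size of the instance and the time to construct it are at most $n_0^{O(\log R)}2^{R^{O(1)}}$. For constant $R$, this is polynomial, which proves (a).

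For (b), take $R=\lceil(\log n_0)^c\rceil$ with a small constant $c>0$. Then $n\le n_0^{O(\log\log n_0)}$, and $R\ge(\log n)^{c/2}$ for large $n_0$. $\square$

## 3 Approximation with waiting

Put $\lambda=\lceil\log_2n\rceil$. We write $\tilde O(x)$ for a quantity bounded by $x\lambda^{O(1)}$.

**Theorem 10.** *Let waiting be allowed. From a static routing with congestion $C$ and dilation $D$, one can compute a feasible flow with time horizon $\tilde O(C+D)$. Without a given routing, one can compute a feasible flow with time horizon $\tilde O(T_{opt})$. The expected running time is polynomial in $n$ and the encoding length of the transit times.*

We first remove opposing traffic by rerouting, and then schedule the remaining one-way traffic. Each random step below succeeds with at least constant probability. Its outcome can be checked, and it is repeated until it succeeds.

### 3.1 One-way routing

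**Theorem 11.** *Consider $N\le n$ terminal pairs in an undirected multigraph with positive transit times and at most $n$ nodes and edges. Suppose they are joined by given paths whose congestion and dilation are at most an integer $A\ge1$. In expected polynomial time, one can partition the pairs into $O(\lambda^2)$ classes and find, for each class, an orientation of the graph and directed source-sink paths of congestion and dilation $\tilde O(A)$.*

For a static flow, the *load* of a node is the amount that enters it or starts in it. The *cost* is the sum of flow times transit time over all edges. We use three published results, all with polynomial algorithms.

*Uniform flows* (Leighton and Rao [14]). Consider a digraph with arc capacities and a multiset $X$ of $m$ nodes, both of size $n^{O(1)}$. The *uniform demand* on $X$ is $1/m$ for each ordered pair. For every $\alpha>0$, one can either route this demand within $\alpha$ times the capacities, or find a node set $U$ that splits $X$ nontrivially and has outgoing capacity at most
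$$O(\lambda/\alpha)\cdot\min\{|X\cap U|,|X\setminus U|\}.$$

*Nowhere-zero flows* (Seymour [19]; see Younger [21] for an algorithm). Every bridgeless graph has an orientation that carries a circulation with all values in $\{1,\dots,5\}$. Consequently, at least one sixth of the edges of any cut point in each direction.

*Confluent flows* (Chen et al. [9]). Suppose node supplies in a digraph can be routed to a set of at most $\kappa$ sinks with all node loads at most $B_0$. Then they can be routed along node-disjoint in-trees rooted at the sinks with all loads at most $(1+\ln\kappa)B_0$.

Pairs whose terminals coincide form a class of their own. So we assume that every given path has an edge.

**Lemma 12.** *One can find subfamilies that together contain at least half of the paths and whose unions are pairwise node-disjoint, with the following property. Let $M$ be a subfamily and $X$ the multiset of its $m=2|M|$ terminals. For all $x,y\in X$ we obtain a distribution on $x,y$-paths in the union of $M$. If $x,y$ are uniform and independent, the resulting random path $P$ satisfies*
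$$\Pr[v\in P]=\tilde O(A/m)\ \text{ for every node }v,\qquad \mathbb E[\tau(P)]=\tilde O(A).$$

*Proof.* For a family $M$, build a digraph as follows. Each node $v$ of its union gives an arc $(v^-,v^+)$, and each edge $uv$ gives arcs $(u^+,v^-)$ and $(v^+,u^-)$. The capacity of an arc is the number of paths of $M$ that contain its node or edge. A terminal at $v$ is placed at $v^-$.

Apply the uniform flow theorem with a sufficiently large $\alpha=O(\lambda^2)$. If it routes the uniform demand, the flow has total value $m$, node loads $O(\alpha A)$, and cost at most $2\alpha|M|A$. Its path decomposition gives the distributions.

Otherwise, we obtain a set $U$ with outgoing capacity
$$c\le\min\{|X\cap U|,|X\setminus U|\}/(8\lambda).$$
Discard the at most $c$ paths that have an arc leaving $U$. The arcs of a path form a strongly connected digraph. So the remaining paths split into a family $M_1$ inside $U$ and a family $M_2$ outside, with node-disjoint unions.

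We have $|X\cap U|\le2|M_1|+2c$, and likewise for $M_2$. It follows that $c\le\min\{|M_1|,|M_2|\}/(2\lambda)$ and that both families are nonempty. Recurse on both, and charge the discarded paths evenly to the smaller one. A path is charged at most $\lambda$ times, each time by at most $1/(2\lambda)$. Hence at most $N/2$ paths are discarded. $\square$

We now work inside the union of one subfamily $M$. The next lemma finds a bridgeless subgraph of small total transit time. This will pay for the detours that an orientation causes.

**Lemma 13.** *One can find a connected bridgeless subgraph $H$, possibly a single node, and a multiset of $\kappa$ nodes of $H$, called centers, such that:*

*(i) The degrees in $H$ and the number of centers at any node are $\tilde O(1)$. The total transit time of $H$ is $\tilde O(m)$.*

*(ii) A cut of $H$ with at least $r$ centers on each side has at least $r/\rho$ edges, for some $\rho=\tilde O(1)$.*

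*(iii) The terminals can each send one unit of fractional flow to the set of centers, with node loads $\tilde O(A)$ and total cost $\tilde O(mA)$.*

*Proof.* Let $\kappa$ be the least power of two with $\kappa A\ge m$. Choose $\kappa$ centers uniformly and independently from $X$. Each terminal sends $1/\kappa$ to each center, using the distributions of Lemma 12. The flows to different centers are independent, and each has total value $m/\kappa\le A$. Together they have expected load $\tilde O(A)$ at each node and expected cost $\tilde O(mA)$. The Chernoff and Markov inequalities give (iii) with probability at least $0.9$. If $\kappa=1$, take the center as $H$.

Otherwise $\kappa A<2m$. Identify the centers with the vertices of a hypercube. For each hypercube edge, sample a path between its two centers. The $\kappa/2$ paths of one coordinate direction are independent copies of $P$, and there are $O(\lambda)$ directions. So, with probability at least $0.9$, every node lies on at most $\rho=\tilde O(1)$ sampled paths, and their total transit time is $\tilde O(\kappa A)=\tilde O(m)$.

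The union $H_0$ of these paths is connected. Each node has degree at most $2\rho$ and carries at most $2\rho$ centers. In the hypercube, every set of $r\le\kappa/2$ vertices is left by at least $r$ edges. Hence $H_0$ satisfies (i) and (ii).

Consider the tree of 2-edge-connected components of $H_0$. Choose a component $H$ such that at most $\kappa/2$ centers lie behind any bridge leaving $H$. By (ii), at most $\rho$ centers lie behind each such bridge. Move them to the end of the bridge in $H$, and extend their flows along paths in $H_0$. This adds at most $\rho A$ flow to each edge of $H_0$ and at most $2\rho^2$ centers to each node. So (i) and (iii) persist. A cut of $H$ extends to a cut of $H_0$ with the same edges and the same partition of the centers, which gives (ii). $\square$

**Lemma 14.** *One can find $X'\subseteq X$ with $|X'|\ge0.9m$, and node-disjoint trees rooted at centers that cover $X'$. Each tree contains at most $B=\tilde O(A)$ members of $X'$, and each member has a tree path of transit time at most $\Lambda=\tilde O(A)$ to its root.*

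*Proof.* Choose $\Lambda=\tilde O(A)$ such that the flow in Lemma 13(iii) costs at most $m\Lambda/10$. Consider the following single-commodity problem. Each terminal may send at most one unit, flow stops at the first center it meets, and all nodes have an integral capacity $\tilde O(A)$ that accommodates the flow in (iii). Maximize $\Lambda$ times the amount sent, minus the cost.

This is a minimum cost flow problem, so it has an integral optimum. Its value is at least $0.9m\Lambda$. Hence the set $X'$ of terminals that send their unit has size at least $0.9m$.

Every directed path in the support from a member of $X'$ to a center has transit time at most $\Lambda$. Otherwise, removing one unit along it would improve the objective. Now apply the confluent flow theorem within the support. $\square$

*Proof of Theorem 11.* It suffices to route $\Omega(|M|/\lambda)$ pairs of each subfamily $M$ in one orientation of its union. Since the unions are disjoint, this gives one class of $\Omega(N/\lambda)$ pairs. Repeating with the remaining pairs gives $O(\lambda^2)$ classes.

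At least $0.8|M|$ pairs have both terminals in $X'$. We distinguish two cases.

*Case 1: At least half of these pairs have both terminals in one tree.* We use the tree orientation argument of Medvedovsky et al. [15]. Split the trees recursively at centroids, and assign each pair to the first centroid on its tree path. Choose the level of the recursion with the most pairs, among the $O(\lambda)$ levels. The subtrees of this level are disjoint. In each of them, orient every branch at the centroid wholly toward it or wholly away from it, independently at random. Each assigned path becomes directed from source to sink with probability at least $1/4$. These paths have congestion at most $B$ and dilation at most $2\Lambda$.

*Case 2: At least half of these pairs have their terminals in different trees.* Declare each tree a source tree or a sink tree at random. We obtain a set $M'$ of $\Omega(m)$ pairs whose sources lie in source trees and whose sinks lie in sink trees.

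Orient $H$ according to a nowhere-zero flow $\varphi$. Orient the tree edges outside $H$ toward the root in source trees, and away from it in sink trees. We route each pair of $M'$ in three legs.

For the first legs, send one unit from each source to its root along its tree. Relative to the orientation, this flow is negative only on edges of $H$, and there it is at least $-B$. Taking $B$ integral and adding $B\varphi$ gives a nonnegative integral flow with the same supplies and demands. Its decomposition contains a directed path from each source to some center, and at most $B$ of these paths end at any node. By Lemma 13(i), they have congestion $\tilde O(A)$ and total transit time at most $m\Lambda+5B\cdot\tilde O(m)=\tilde O(mA)$.

The last legs, from centers to the sinks, are obtained symmetrically.

It remains to join the two centers of each pair. Give the arcs of $H$ capacity 1. By Lemma 13(ii), a node set with at least $r$ centers inside and outside is left by at least $r/(6\rho)$ arcs. So the uniform demand on the centers can be routed with $\tilde O(1)$ flow on every arc.

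Following Valiant's two-stage rule, let each pair spread one unit from its first center evenly over all centers, and collect it at its last center. In total, this is at most $2B$ times the uniform demand. Randomized rounding [16] gives middle legs that use every arc of $H$ only $\tilde O(A)$ times. By Lemma 13(i), they have congestion $\tilde O(A)$ and total transit time $\tilde O(mA)$.

Since $|M'|=\Omega(m)$, at least half of the concatenated walks have transit time $\tilde O(A)$. Keep those and shorten them to paths. $\square$

### 3.2 Scheduling one-way traffic

One-way traffic can still jam, because a cell holds only one unit. We show that a random order of precedence works wherever the graph has no short cycles. Short cycles are absorbed into subgraphs that act as crossings or as buffers.

**Description of the approximation.**

*Static paths:* If no static routing is given, we compute one as in [20]. Find the least $A_0$ such that each unit has a fractional source-sink flow of value 1 and cost at most $A_0$, and all total node loads are at most $A_0$. This is a linear program, and $A_0\le T_{opt}+1$. Decompose the flows, discard paths of transit time more than $2A_0$, rescale by at most 2, and round randomly. The resulting congestion and dilation are $\tilde O(T_{opt})$.

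From now on, let $A$ be the larger of the congestion and dilation of the static routing, and delete unused edges. It remains to reach time horizon $\tilde O(A)$.

*Scaling:* We may assume $A\le2n$. Otherwise, put $s=\lceil A/n\rceil$ and replace each $\tau(e)$ by $\lceil\tau(e)/s\rceil$. Congestion and dilation are then at most $2n$. To transfer a flow back, divide the cells of $e$ into $\lceil\tau(e)/s\rceil$ consecutive groups of at most $s$ cells, and replace each time step by $s$ steps. A unit that enters a group drives to its last cell and waits there. A horizon of $\tilde O(n)$ becomes $\tilde O(A)$.

*Blocks:* Let $h$ be a sufficiently large constant integer multiple of $\lambda$. We maintain node-disjoint, oriented, strongly connected subgraphs called *blocks*. Initially, each node is a block. A block with at least $2h$ cells is a *station*. Let $\hat G$ be obtained by contracting the edges of all blocks, keeping all other edges, including loops and parallel edges.

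While $\hat G$ has a cycle of transit time at most $4h$ that avoids the stations, orient it cyclically and merge it with the blocks on it into a new block. In the end, every block has $O(h^2)$ cells and nodes, and every cycle of $\hat G$ that avoids the stations has transit time greater than $4h$.

*Classes:* The static paths yield paths in $\hat G$ of congestion $O(h^2A)$ and dilation at most $A$. Apply Theorem 11 to them, and serve the classes one after another. Fix one class and its orientation, and let $A'=\tilde O(A)$ be a positive integer bounding its congestion and dilation.

*Moves:* The *places* of a unit are the cells and stations along its path in $\hat G$, including a station that contains its source or sink. A *move* takes it from one place to the next. Its first move begins at its source, and its last move ends at its sink. A block that is not a station is passed within a single move.

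We group the moves into rounds. A unit is *present* in a block from the round of the move that enters the block through the round of the move that leaves it.

**Algorithm analysis.**

**Lemma 15.** *The moves of a class can be assigned to $\tilde O(A)$ consecutive rounds such that:*

*(i) The moves of each unit have strictly increasing rounds.*

*(ii) If two units use the same cell of $\hat G$, one leaves it in an earlier round than the other enters it.*

*(iii) In each round, at most $h$ units are present in any block.*

*Proof.* We first give each move $p$ a real *nominal time* $\nu(p)$. The first moves of the units get independent uniform times in $[0,2000A']$. A unit nominally stays for time 1 in a cell and for time $4h$ in a station. Almost surely, no two units have equal nominal times.

We say that a move $p$ *requires* a move $p'$ in two situations.

1. The move $p$ leaves a cell, and the same unit entered it by $p'$. Then $\nu(p')=\nu(p)-1$.
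2. The move $p$ enters a cell, and $p'$ takes another unit out of this cell. That unit's nominal entry is earlier than $\nu(p)$ by some *gap* $g>0$. Then $\nu(p')=\nu(p)+1-g$.

A *chain* is a sequence of moves in which each requires the next. A chain $p_0,\dots,p_h$ is *bad* if $\nu(p_h)>\nu(p_0)-h/2$. If it has $r$ steps of type 2, with gaps summing to $g^*$, then $\nu(p_h)-\nu(p_0)=-h+2r-g^*$. So a bad chain satisfies
$$r>h/4\qquad\text{and}\qquad g^*<2r.\tag{2}$$
In particular, any two of its nominal times differ by less than $3h$.

*In a bad chain, every step of type 2 leads to a new unit.* Subdivide the oriented graph $\hat G$ so that every cell becomes an arc, and split each station into leaves, one per incident arc. The result has no undirected cycle with at most $4h$ arcs.

Locate a move at the tail of the cell it enters, or at the head of the cell it leaves. If it does both, these nodes coincide. The chain now traces a walk in which steps of type 1 follow an arc backward and steps of type 2 follow an arc forward. For $a<b$, the difference $\nu(p_b)-\nu(p_a)$ is the net number of forward steps between the two moves, minus the gaps between them.

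Suppose $p_a$ and $p_b$ belong to the same unit. Their nominal times differ by less than $3h$, so the unit visits no station between them. Its own path therefore joins their locations by fewer than $3h$ arcs, with a net number of exactly $\nu(p_b)-\nu(p_a)$ forward steps.

The two walks together have fewer than $4h$ arcs, so they lie in a tree. In a tree, walks with the same ends have the same net number of forward steps. Hence the gaps between $p_a$ and $p_b$ sum to zero, and there is no step of type 2 between them. This proves the claim.

*With high probability, there is no bad chain.* Fix $p_0$ and one of the $2^h$ sequences of step types. There are at most $(A')^r$ choices for the new units, and they determine the moves. Given the nominal times of the earlier units, each gap has density at most $1/(2000A')$. The vectors of $r$ positive gaps with sum less than $2r$ have volume $(2r)^r/r!\le(2e)^r$. By (2), the expected number of bad chains with these data is at most
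$$(2e/2000)^r\le2^{-8r}\le2^{-2h}.$$
So $p_0$ starts a bad chain with probability at most $2^{-h}$. There are only $n^{O(1)}$ moves, and a union bound applies.

*The rounds.* Assume that no chain is bad, and define
$$\operatorname{round}(p)=\max\{\lfloor2\nu(p_a)\rfloor+a:\ p=p_0,\dots,p_a\text{ is a chain},\ a\ge0\}.$$
If $a\ge h$, dropping the last $h$ steps does not decrease the value. So the maximum is attained with $a<h$ and can be computed by dynamic programming. Each step raises $\nu$ by at most 1, and therefore
$$2\nu(p)-1<\operatorname{round}(p)\le2\nu(p)+3h.\tag{3}$$
Thus there are $O(hA')$ rounds.

If $p$ requires $p'$, then $\operatorname{round}(p)>\operatorname{round}(p')$. This gives (ii), and it gives (i) for stays in cells. For stays in stations, (i) follows from (3) and the nominal stay of $4h$.

By (3), a unit can be present in a given block in a given round only if its nominal entry lies in a fixed interval of length $6h$. At most $A'$ units visit the block, and their times are independent. So (iii) fails for this block and round with probability at most
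$$\binom{A'}{h}\Big(\frac{6h}{2000A'}\Big)^h\le2^{-h}.$$
Another union bound gives (iii). Finally, the construction uses only the order of the nominal times and the values $\lfloor2\nu\rfloor$. With high probability, $O(\lambda)$ random bits per unit determine these. $\square$

To execute the rounds, we must be able to retrieve any unit from a station. Within a station, a *successor* of a cell is the next cell of its edge or, for the last cell, the first cell of any edge leaving its head.

**Lemma 16.** *Suppose a station has an empty cell. Then any prescribed cell can be emptied in one time step, and any unit can be moved to any prescribed successor of its cell in two time steps. No unit leaves the station.*

*Proof.* To empty a cell $c'$, take a shortest sequence of successive cells from $c'$ to an empty cell. All its cells except the last are occupied. It crosses no node twice, since it could otherwise be shortened. So all units on it can advance simultaneously.

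Now suppose that the unit in $c$ is to be moved to a successor $c'$. If the sequence avoids $c$, empty $c'$ and then advance the unit.

Otherwise, the sequence continues beyond the occupied cell $c$ to a cell other than $c'$. So $c$ is the last cell of its edge, and the step out of $c$ crosses the same node as the step from $c$ to $c'$. The cells from $c'$ to $c$ therefore form a ring that crosses no node twice. Advance all units on this ring simultaneously. $\square$

*Proof of Theorem 10.* We execute each round in $O(h^3)$ time steps. By Lemma 15(i), a unit makes at most one move in the round. By (ii), a cell of $\hat G$ that is entered in the round is empty at its beginning and is used by no other unit during it. All units on an edge follow the orientation of the class or of the block.

Moves within an edge of $\hat G$ are made in the first step. Every other move involves exactly one block. Different blocks are node-disjoint and work in parallel. Each block executes its at most $h$ moves one after another, with an idle step in between:

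- If the block is not a station, it is empty between moves. The unit drives through it along a directed path.
- If it is a station, it has at least $2h$ cells and holds at most $h$ units, so Lemma 16 applies. To admit a unit at a node $v$, empty the first cell of a station edge leaving $v$ and let the unit enter it. To release a unit at $v$, move it along successive cells to the last cell of a station edge entering $v$, which is possible by strong connectivity. It then crosses $v$ or ends there.

Each move takes $O(h^2)$ steps, and units that are not being moved wait in their cells. There are $O(\lambda^2)$ classes with $\tilde O(A)$ rounds each. So the time horizon is $\tilde O(A)$. $\square$

The two theorems also determine, up to the exponent, how far the $O(C+D)$ bound for packets is from holding for vehicles.

**Corollary 17.** *Let waiting be allowed, and let $n$ be large. Among instances of size at most $n$, the largest ratio of $T_{opt}$ to the least value of $C+D$ over all static routings lies between $(\log n)^{\Omega(1)}$ and $(\log n)^{O(1)}$.*

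*Proof.* The upper bound is Theorem 10. For the lower bound, apply the reduction of Section 2 to a fixed unsatisfiable formula. In the notation of that section, the instance has size at most $2^{R^{O(1)}}$. Any choice of one route per commodity has $C\le\Gamma d\le L$ and $D\le(2H+1)L$, so $C+D\le3HL$. By Lemma 9, some outcome of the construction has $T_{opt}>3HLR$. $\square$

**Remark 18.** The exponents in the lower and upper bounds are far apart. The algorithm needs waiting, and it lists every unit, so its running time and guarantee depend on the total demand through $n$. It applies to grids and to instances in which all transit times are 1, but the hardness proof covers neither. We leave open whether these two cases admit constant factors, and whether a polylogarithmic approximation exists without waiting.
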